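# WHEN BATCH SIZE CHANGES AN EXPONENT: ACTIVATION TAILS AND TOKEN COST UNDER MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study mini-batch Muon in a cyclic kernel model that was proposed to explain why early activation spectra forecast token cost. That explanation assumes that the batch size changes a power-law exponent. We ask whether a fixed batch size can do so, and whether the token cost follows. Let the target energies decay as $k^{-p}$ and the kernel eigenvalues as $k^{-q}$. When tokens are arranged on a circle, each added example lowers the early tail exponent by exactly 2, up to a threshold that we compute. Yet every batch size needs at least $\varepsilon^{-q/(p-1)}$ examples, up to logarithms, to reach loss $\varepsilon$ with a tuned constant step. When tokens are instead compared by their trailing digits, the spectra are the same but the conclusion changes. For a large base and large $q$, a batch of one needs at least $\varepsilon^{-q/(p-1)}$ examples, whereas a batch of two needs $\varepsilon^{-(q+3)/(2(p-1))}$, up to logarithms. Both effects come from rare batches that contain nearly identical inputs. All results concern the stochastic iterates.

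## 1 INTRODUCTION

Anonymous (2027) finds that the early tail exponent of the activation covariance ranks batch sizes by the number of tokens they will consume. The proposed explanation is a kernel model on $\mathbb Z_c$ in which mode $k$ has energy $k^{-p}$ and is learned at a rate proportional to $k^{-q_B}$. The early tail then has exponent $p+2q_B$, and reaching loss $\varepsilon$ takes time of order $\varepsilon^{-q_B/(p-1)}$. The dependence of $q_B$ on the batch size $B$ is attributed to optimizers such as Muon (Jordan, 2024), but it is assumed rather than derived.

There is reason to doubt this assumption. A gradient built from $B$ examples has rank at most $B$, so one expects orthogonalization to reshape about $B$ leading modes and to leave the exponent beyond them alone. However, an appendix of the same paper observes that the polar factor is discontinuous where the rank drops. In the cyclic model, a batch comes close to such a point whenever two of its inputs nearly collide. Muon then gives their tiny difference a unit singular value. Such batches are rare, but we show that they dominate the mean update at high frequency.

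We use this observation in three ways. We first compute $q_B$ for every batch size. We then prove that the resulting flatter tail does not improve the exponent of the token cost. Finally, we keep the spectra and change which tokens are close to each other. In this geometry, moving from one example per step to two nearly halves the cost exponent.

**Related work.** The closest analysis of Muon is that of Paquette et al. (2026), for Gaussian data with a summable power-law spectrum. Without momentum, they find square-root preconditioning on about $B$ leading modes and the drift of SGD on the rest. In associative memory, the batch size similarly limits how rare an item can be and still be recovered or balanced (Kim et al., 2026; Chen et al., 2026). In these works $B$ sets a cutoff. Here a bounded $B$ changes the exponent beyond the cutoff, and $B=2$ can deliver nearly the full square-root speedup.

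Needell & Ward (2013) observed that treating two nearly parallel rows jointly accelerates the Kaczmarz method. When targets equal features, the first Muon update is an orthogonal projection, whose mean is a standard object in that literature (Dereziński & Rebrova, 2024). A general polar factor is neither positive nor linear in the residual, and these are the two difficulties we address. The link between clustered inputs, small eigenvalues and discrete polynomials is known from flat limits of kernel matrices (Barthelmé & Usevich, 2021) and from super-resolution (Batenkov et al., 2020).

## 2 Framework

### 2.1 Tasks and optimizer

The model outputs $W\phi(a)$ and is trained with the squared loss toward $Y(a)$, where $a$ is uniform. Fix $p,q>1$ and put
$$s=\tfrac{p-1}2,\qquad u=\tfrac{q-1}2 .$$
We work with two $c\to\infty$ limits of the cyclic model.

**The circle.** Here $a\in\mathbb R/2\pi\mathbb Z$. In Fourier coordinates,
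$$Y(a)=(\beta_ke^{ika})_{k\ne0},\qquad \phi(a)=(\mu_ke^{ika})_{k\neq0},$$
with positive even weights $\beta_k\asymp|k|^{-p/2}$ and $\mu_k\asymp|k|^{-q/2}$.

**Strings.** Let $c$ be a power of $V\ge3$, and read a token in base $V$ starting from its last digit. In the limit, $a$ is an infinite string, and $a|\ell$ denotes its first $\ell$ symbols. Attach a unit vector $y_v$ to each nonempty word $v$. The $V$ children of a word form a regular simplex with sum zero, and children of different words are orthogonal. Set
$$Y(a)=\sum_{\ell\ge1}V^{-s\ell}y_{a|\ell},\qquad \phi(a)=\sum_{\ell\ge1}V^{-u\ell}y_{a|\ell}.$$
Inner products depend only on the largest power of $V$ dividing $a-a'$, so this model is also shift invariant.

In both models, the $k$-th eigenvalues of the target and feature covariances have orders $k^{-p}$ and $k^{-q}$. Kernel gradient flow therefore has the same exponents in both.

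**Muon.** We use the exact polar factor without momentum. With residual $R_t=Y-W_t\phi$ and fresh independent inputs $a_1,\dots,a_B$,
$$W_{t+1}=W_t+\eta O_t,\qquad O_t=\operatorname{polar}\Big(\sum_{i=1}^BR_t(a_i)\phi(a_i)^*\Big),\qquad W_0=0. \tag{1}$$
The map $\operatorname{polar}$ replaces each nonzero singular value by one. Unless stated otherwise, implicit constants may depend on the model and on $B$.

### 2.2 Early spectrum and token cost

Let $C_\phi=\mathbb E\,\phi\phi^*$ and $H=\mathbb E\,O_0$. The activation covariance after $T$ steps is $\Sigma_T=W_TC_\phi W_T^*$.

**Proposition 1 (Early spectrum).** *If $T\to\infty$ and $\eta T\to0$, then $\Sigma_T/(\eta T)^2\to HC_\phi H^*$ in trace norm, in probability.*

Let $\Lambda_1\ge\Lambda_2\ge\cdots$ be the eigenvalues of this limit. The early tail exponent is
$$\alpha(B)=-\lim_{k\to\infty}\frac{\log\Lambda_k}{\log k}.$$

Let $\mathrm{err}_T=\mathbb E\|R_T(a)\|$, averaged over training and over $a$. The token cost $N_\varepsilon(B)$ is the least $BT$ such that $\mathrm{err}_T^2\le\varepsilon$ for some constant step size. We study it as $\varepsilon\to0$. Since $\mathrm{err}_T^2\le\mathbb E\|R_T(a)\|^2$, our lower bounds also hold for the expected squared loss.

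## 3 Collisions Flatten the Early Tail

For $j\ge1$, put $\sigma_j(s)=\min\{1,(s-j+1)_+\}$ and $w_j=\sigma_j(s)+\sigma_j(u)$. Define
$$\gamma_B=\sum_{j<B}(w_j-1)_+,\qquad \tau_B=\#\{j<B:w_j=1\}.$$

**Theorem 2 (Tail exponent at every batch size).** *On the circle, suppose that $p$ and $q$ are not odd integers and that $p+q\neq4$. For every $B\ge1$,*
$$\Lambda_k\asymp k^{-(p+2q-2\gamma_B)}(\log k)^{2\tau_B}\qquad(k\to\infty).$$
*Thus $q_B=q-\gamma_B$. In particular,*
$$\alpha(B)=p+2q-2(B-1)\qquad\text{whenever }2B-1<\min\{p,q\}.$$

Table 1 gives examples. The value $q=4$ is the decay of the ReLU kernel computed by Anonymous (2027).

Table 1: **Early tail exponent $\alpha(B)$ on the circle.**

| $(p,q)$ | $B=1$ | $B=2$ | $B=3$ | $B\ge4$ |
|---|---|---|---|---|
| $(2,4)$ | 10 | 9 | 9 | 9 |
| $(6,4)$ | 14 | 12 | 11 | 11 |
| $(8,8)$ | 24 | 22 | 20 | 18 |

**Mechanism.** With probability of order $k^{-n}$, some $n+1$ inputs fall within distance $1/k$ of each other. Orthogonalization isolates their $n$-th divided difference. This amplifies frequency $k$ by $k^{\min(n,s)}$ on the target side and by $k^{\min(n,u)}$ on the feature side. The product of the three factors, maximized over $n<B$, is $k^{\gamma_B}$. Appendix B controls all other configurations and shows that the leading contributions do not cancel.

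## 4 On the Circle, a Flatter Tail Does Not Lower the Cost Exponent

Read as a fixed rate profile, Theorem 2 forecasts a token cost of order $\varepsilon^{-(q-\gamma_B)/(p-1)}$. Whenever $\gamma_B>0$, this forecast is too small by a power of $\varepsilon$.

**Theorem 3 (Token cost on the circle).** *Let $p,q>1$ and $B\ge1$, and put $\nu=\min\{B-1,\lfloor u\rfloor\}$.*

*(i) $N_\varepsilon(B)\gtrsim\varepsilon^{-q/(p-1)}\log^{-\nu}(1/\varepsilon)$.*

*(ii) If $p<q+1$, then $N_\varepsilon(B)\lesssim\varepsilon^{-q/(p-1)}\log^{\nu q/s}(1/\varepsilon)$.*

*(iii) If $p<2q+1$, no step sizes $\eta_t\ge0$, even chosen from the past of the run, give $\mathrm{err}_T^2=O(T^{-\theta})$ with $\theta>(p-1)/q$.*

Across feature maps, the tail can therefore rank runs in the wrong order. Take $p=4$. The run with $q=3.5$ and $B=1$ has tail exponent 11 and cost exponent $7/6$. The run with $q=4$ and $B=2$ has the flatter tail, with exponent 10, and the larger cost exponent $4/3$.

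The reason is that the early tail combines amplification from targets and features, whereas only the feature side helps a tuned run. On the circle, the feature-side gain $k^{\min(n,u)}$ at best offsets the probability $k^{-n}$.

## 5 On Strings, a Batch of Two Nearly Halves the Cost Exponent

Two strings agree on their first $\ell$ symbols with probability $V^{-\ell}$, and their features are then within $O(V^{-u\ell})$ of each other. For $u>1$, the feature-side gain exceeds the rarity of the collision. The next theorem shows that the nonlinear stochastic dynamics (1) realizes this gain.

**Theorem 4 (Token cost on strings).** *There is an absolute constant $V_0$ with the following property. Let $p>1$, $V\ge V_0$ and $V^s\ge2$. For all $q\ge q_0(p,V)$:*

*(i) $\alpha(1)=p+2q$ and $\alpha(2)=q+4$.*

*(ii) $N_\varepsilon(1)\gtrsim\varepsilon^{-q/(p-1)}$.*

*(iii)* $\varepsilon^{-\frac{q+3}{2(p-1)}}\lesssim N_\varepsilon(2)\lesssim\varepsilon^{-\frac{q+3}{2(p-1)}}\log^8(1/\varepsilon)$.

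*The upper bound also holds for the expected squared loss.*

Here the early tail ranks the two batch sizes correctly. Its forecast of the cost exponent at $B=2$ is $(\alpha(2)-p)/(2(p-1))$, which is too small by exactly $1/2$.

The main difficulty is stability. Learned levels relax much faster than the level being learned, so any instability in them would have ample time to grow. We show that the nonlinear force on a learned level is an average of many nearly orthogonal residuals. It is therefore smaller than the restoring force (Appendix D).

## 6 Conclusion

A fixed batch size can change the early tail exponent under Muon. Whether it also changes the exponent of the token cost depends on how often inputs nearly coincide, which the kernel spectrum does not record.

Several limitations remain. We use the exact polar factor without momentum. A fixed number of Newton–Schulz iterations amplifies small singular values by a bounded factor, so we expect it to preserve these effects only up to a finite rank. We also study ranks far above the batch size, and we do not claim that collisions explain the language-model measurements. On the circle, the upper bound concerns the mean error rather than the squared loss, and we leave open both the logarithmic factors and schedules tuned to a known horizon. On strings, the constants $V_0$ and $q_0$ are not explicit, and the case $B>2$ is open.

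## REFERENCES

Anonymous. Understanding optimization from activation and gradient spectra: A modded-NanoGPT study. Under review at ICLR, 2027.

S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 42(1), 2021.

D. Batenkov, L. Demanet, G. Goldman, and Y. Yomdin. Conditioning of partial nonuniform Fourier matrices with clustered nodes. *SIAM J. Matrix Anal. Appl.*, 41(1), 2020.

X. Chen, B. Li, L. Wang, and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM J. Math. Data Sci.*, 6(1), 2024.

K. Jordan. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

J. Kim, E. Nichani, D. Wu, A. Bietti, and J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.

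D. Needell and R. Ward. Two-subspace projection method for coherent overdetermined systems. *J. Fourier Anal. Appl.*, 19, 2013.

E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, and C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4), 1994.

## APPENDIX

### A The Polar Update

Let $U$ and $\Phi$ have columns $R_t(a_i)$ and $\phi(a_i)$, with real Gram matrices $P=U^*U$ and $Q=\Phi^*\Phi$. In both models, the values of $Y$ at distinct inputs are linearly independent, and so are those of $\phi$. On the circle this follows from a Vandermonde determinant. On strings it follows from orthogonality at a deep enough level.

By induction, the range of $W_t$ lies in the span of the targets already seen. Hence $P$ and $Q$ are almost surely positive definite. Let $\Omega=\operatorname{polar}(P^{1/2}Q^{1/2})$, which is an orthogonal matrix. Since $UP^{-1/2}$ and $\Phi Q^{-1/2}$ are isometries,
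$$O_t=UM\Phi^*,\qquad M=P^{-1/2}\Omega Q^{-1/2},\qquad Q^{-1/2}P^{-1/2}\Omega\succ0. \tag{2}$$
In particular, $\operatorname{tr}M>0$, and $O_t^*O_t=\Pi$ is the projection onto the range of $\Phi$.

**Proof of Proposition 1.** We have $\|O_t\|_F=\sqrt B$, so $\max_{t\le T}\|W_t\|_F\to0$. By (2) and dominated convergence, the conditional mean of the update is continuous at $W=0$, where it equals $H$. The martingale part of $T^{-1}\sum_{t<T} O_t$ has mean square norm at most $B/T$. Thus $W_T/(\eta T)\to H$ in Frobenius norm, in probability, and the claim follows. □

**Lemma 5 (Noise floor).** *In both models, $\mathrm{err}_{t+1}\gtrsim\mathbb E\eta_t$ for any step size $\eta_t\ge0$ determined by the past.*

*Proof.* Condition on the past and on the test input $a$. By symmetry, the law of $\xi=\|O_t\phi(a)\|=\|\Pi\phi(a)\|$ depends on neither. It is not a point mass. Indeed, $\xi<\|\phi(a)\|$ almost surely, while $\xi$ approaches $\|\phi(a)\|$ as $a_1\to a$. By the triangle inequality, the conditional mean of $\|R_{t+1}(a)\|$ is at least
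$$\mathbb E\big|\|R_t(a)\|-\eta_t\xi\big|\ge\eta_t\inf_x\mathbb E|x-\xi|,$$
and the infimum is positive. □

### B Proof of Theorem 2

We work at $W=0$. Put $\chi_k=(e^{-ika_i})_{i\le B}$. Rotating the batch shows that $H$ is diagonal, and reflecting it shows that $H$ is real. By (2),
$$H_{kk}=\beta_k\mu_km_k,\qquad m_k=m_{-k}=\mathbb E\operatorname{Re}\chi_k^*M\chi_k .$$
The eigenvalues of $HC_\phi H^*$ are $\beta_k^2\mu_k^4m_k^2$. It therefore suffices to show that $m_k\asymp k^{\gamma_B}\log^{\tau_B}k$ for large $k$.

#### B.1 An interpolation bound

Let $g_1\le\dots\le g_B$ be the gaps between neighboring inputs, and let $J(t)=\#\{j<B:g_j\le t\}$. For $t\le1$, each input has at most $J(t)$ others within distance $t$. Write $\tilde g_j$ for $g_j$ clipped to $[1/k,1]$, and define
$$D_s=D_s(k)=\exp\int_{1/k}^1\min\{s,J(t)\}\frac{dt}t=\prod_{j<B}\tilde g_j^{-\sigma_j(s)} .$$
Every statement below about $(P,s)$ also holds for $(Q,u)$. We use the Hermite–Genocchi formula: an $l$-th divided difference of $f$ is $1/l!$ times an average of $f^{(l)}$ over the convex hull of the nodes.

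**Lemma 6.** *Fix $A\ge1$ and let $k\ge2A$. Let $\mathcal C$ be a set of inputs, and write $x_i$ for the position of $a_i$ relative to a chosen member of $\mathcal C$. Suppose that $|x_i|\le A/k$ on $\mathcal C$ and $|x_i|\ge1/(Ak)$ off $\mathcal C$. Let $l<|\mathcal C|$ and $J_{\mathcal C}(t)=\#\{i\notin\mathcal C:|x_i|\le t\}$.*

*There is a product $\omega(x)=\prod(1-x/x_j)$, over some indices $j\notin\mathcal C$, with the following property. For a polynomial $\pi$ of degree at most $l$ with bounded coefficients, let $v_i=\omega(x_i)\pi(kx_i)$ on $\mathcal C$ and $v_i=0$ elsewhere. Then*
$$\|P^{-1/2}v\|\lesssim_A\exp\int_{1/k}^1\min\{s,l+J_{\mathcal C}(t)\}\frac{dt}t\lesssim_AD_s. \tag{3}$$

*Proof.* We bound the left side by the Sobolev norm of an explicit interpolant. For any smooth $F$ with $F(a_i)=v_i$,
$$\|P^{-1/2}v\|^2\lesssim\sum_j(1+|j|)^p|\hat F(j)|^2. \tag{4}$$
To see this, first make $F$ mean zero by subtracting a multiple of a fixed bump placed in the largest gap. Cauchy–Schwarz then gives
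$$|h^*v|^2\le(h^*Ph)\sum_{j\neq0}|\hat F(j)|^2/\beta_j^2$$
for every vector $h$. Taking $h=P^{-1}v$ proves (4).

Let $\psi$ be smooth, equal to one on $[-\frac12,\frac12]$, and supported in $(-1,1)$. For $2A/k\le r\le1$, let $\omega$ run over the $j\notin\mathcal C$ with $|x_j|<r$. Then $F(x)=\psi(x/r)\omega(x)\pi(kx)$ interpolates $v$. On $[-r,r]$, its polynomial factor is at most a constant times
$$E=\exp\int_{1/k}^r(l+J_{\mathcal C}(t))\frac{dt}t .$$
This factor has degree less than $B$. Rescaling and integrating by parts gives $|\hat F(j)|\lesssim_N rE(1+r|j|)^{-N}$ for every $N$. By (4), $\|P^{-1/2}v\|\lesssim r^{-s}E$.

Now $r^{-s}=\exp\int_r^1s\,dt/t$. Choose $r$ where $l+J_{\mathcal C}$ first exceeds $s$, clipped to $[2A/k,1]$. This gives the first inequality in (3). The second holds because $l+J_{\mathcal C}(t)\le J(t)$ for $t\ge A/k$. □

**Lemma 7.** *For large $k$ and every batch of distinct inputs, $\|P^{-1/2}\chi_k\|\lesssim D_s$.*

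*Proof.* Cut the batch into blocks at all gaps larger than $1/k$. Apply Lemma 6 to each block $\mathcal C$ with $A=B$ and $l=|\mathcal C|-1$. Let $\pi$ interpolate $e^{-iy}/\omega(y/k)$ at the nodes $y_i=kx_i$, $i\in\mathcal C$.

On the convex hull of these nodes, $|y|\le B$ and $|y_j-y|\ge1$ for $j\notin\mathcal C$. Each factor $y_j/(y_j-y)$ of $1/\omega$ is therefore bounded, as are its first $B$ derivatives. By Hermite–Genocchi, $\pi$ has bounded Newton coefficients, and hence bounded coefficients. Up to a phase, $v$ is the restriction of $\chi_k$ to $\mathcal C$. Summing over the blocks proves the claim. □

Lemmas 6 and 7 hold for all $p,q>1$.

#### B.2 The upper bound and the dominant batches

Put $D=D_sD_u=\prod_{j<B}\tilde g_j^{-w_j}$. By (2) and Lemma 7, $|\chi_k^*M\chi_k|\lesssim D$. The unsorted gaps are uniform on a simplex, so $(g_1,\dots,g_{B-1})$ has a bounded density. The integral $\int_0^{2\pi}\tilde g^{-w}dg$ has order $k^{w-1}$, $\log k$ or $1$, according as $w>1$, $w=1$ or $w<1$. Hence
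$$|m_k|\lesssim\mathbb ED\lesssim k^{\gamma_B}\log^{\tau_B}k,\qquad \mathbb ED_u(k)\lesssim\log^\nu k. \tag{5}$$

Let $n=\#\{j<B:w_j>1\}$. If $n=0$, then $B=1$ or $p+q<4$, so $w_j<1$ for all $j<B$. Applying Lemma 6 to single inputs and letting $k\to\infty$ gives $\|M\|\lesssim\prod_{j<B} g_j^{-w_j}$, which is integrable. The Riemann–Lebesgue lemma then yields $m_k\to\mathbb E\operatorname{tr}M>0$, as required.

Assume from now on that $n\ge1$. Since $w_n>1$, both $\sigma_n(s)$ and $\sigma_n(u)$ are positive. Define
$$\mathcal G_A=\{A^{-1}\le kg_j\le A\text{ for }j\le n,\quad kg_{n+1}\ge\log k\}.$$
Violating the condition on $g_j$, for $j\le n$, reduces its integral by a factor $O(A^{-1}+A^{1-w_j})$. Violating the last condition reduces the integral over $g_{n+1}$ by a factor $o(1)$, and is impossible for large $k$ if $n=B-1$. Thus
$$\lim_{A\to\infty}\limsup_{k\to\infty}\frac{\mathbb E[D\mathbf 1_{\mathcal G_A^c}]}{k^{\gamma_B}\log^{\tau_B}k}=0. \tag{6}$$

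#### B.3 The dominant batches do not cancel

**Lemma 8.** *Along any sequence of batches in $\mathcal G_A$ with $k\to\infty$, every limit point of $M/D$ is symmetric and positive semidefinite.*

*Proof.* We show that $P^{-1/2}$ and $Q^{-1/2}$ concentrate on the same direction. Lemma 6, applied to single inputs, shows that $P^{-1/2}/D_s$ and $Q^{-1/2}/D_u$ are bounded.

For $A/k\le t<(\log k)/k$ we have $J(t)=n$. If $l+J_{\mathcal C}(t)\le n-1$ on this range, then (3) improves to
$$\|P^{-1/2}v\|\lesssim_A(\log k)^{-\sigma_n(s)}D_s=o(D_s). \tag{7}$$
If the $n$ smallest gaps are not consecutive, (7) applies to every coordinate vector, and $M/D\to0$.

Otherwise these gaps join a cluster $\mathcal C$ of $n+1$ inputs. Pass to a subsequence along which the rescaled matrices and $\Omega$ converge, and the positions $kx_i$, $i\in\mathcal C$, converge to distinct points $y_i$. Estimate (7) applies to each coordinate vector outside $\mathcal C$. It also applies to $\mathcal C$ with $\pi(y)=y^l$ for $l<n$, and in this case $\omega(x_i)\to1$ on $\mathcal C$.

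The limits of these $B-1$ vectors span $\Delta^\perp$, where $\Delta$ is the normalized coefficient vector of the $n$-th divided difference at the $y_i$. Therefore
$$P^{-1/2}/D_s\to c_P\Delta\Delta^\top,\qquad Q^{-1/2}/D_u\to c_Q\Delta\Delta^\top,\qquad c_P,c_Q\ge0 .$$
By the last statement in (2), $c_Pc_Q\Delta\Delta^\top\Omega$ is symmetric and positive semidefinite in the limit. If $c_Pc_Q>0$, this forces $\Omega^\top\Delta=\Delta$. In either case,
$$M/D\to c_Pc_Q\Delta\Delta^\top. \tag{8}$$
This proves the lemma. □

It remains to find enough batches on which (8) is nondegenerate. Let $\mathcal S$ be the event that the inputs, relabeled $a_0<\dots<a_{B-1}$, have consecutive gaps $a_j-a_{j-1}\in I_j$. We choose disjoint increasing intervals $I_j$ of the following forms, with constants depending on $j$:

- $[c/k,c'/k]$ if $w_j>1$;
- $[k^{-c},k^{-c'}]$, with $0<c'<c<1$, if $w_j=1$;
- $[c,c']$ if $w_j<1$.

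We take the constants so that $a_n-a_0\le1/k$ and $a_{B-1}-a_0\le1$. Then $g_j=a_j-a_{j-1}\asymp\tilde g_j$, and $\mathcal S\subset\mathcal G_A$ for all large $A$ and $k$. Integrating over the $I_j$ gives
$$\mathbb E[D\mathbf 1_{\mathcal S}]\gtrsim k^{\gamma_B}\log^{\tau_B}k .$$

On $\mathcal S$, let $l=\min\{\lceil s\rceil,B-1\}$, and let $h$ be the coefficient vector of the divided difference at $a_0,\dots,a_l$. Its first entry gives $\|h\|\gtrsim(g_1\cdots g_l)^{-1}$. By Hermite–Genocchi and the recursion for divided differences,
$$h^\top Ph\lesssim\sum_{j\ge1}j^{-2s-1}\min\{j^l,j^{l-1}/g_l\}^2\lesssim g_l^{-2(l-s)_+}.$$
The last step uses that $s$ is not an integer. Hence $\|P^{-1/2}\|\ge\|h\|/(h^\top Ph)^{1/2}\gtrsim D_s$. So $c_P\gtrsim1$ in (8), and likewise $c_Q\gtrsim1$.

The nodes $y_i$ are uniformly separated and have diameter at most one. The $n$-th divided difference of $e^{-iy}$ at these nodes has modulus at least $\cos(1)/n!$, so $|\Delta^\top\chi_k|\gtrsim1$. Thus $\operatorname{Re}\chi_k^*M\chi_k\gtrsim D$ on $\mathcal S$ for large $k$.

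On the rest of $\mathcal G_A$, Lemma 8 gives $\operatorname{Re}\chi_k^*M\chi_k\ge-o(1)D$ uniformly. By (6), the complement of $\mathcal G_A$ is negligible for large $A$. Hence $m_k\gtrsim k^{\gamma_B}\log^{\tau_B}k$, which together with (5) proves Theorem 2. □

### C Proof of Theorem 3

*Part (i).* Whatever the residual, the update acts only on the span of the batch features. Since $O_t=O_t\Pi$ and $\|\Pi e_k\|=\mu_k\|Q^{-1/2}\chi_k\|$, Lemma 7 gives
$$\sum_{K<k\le2K}|(O_t)_{kk}|\le\sqrt B\Big(\sum_{K<k\le2K}\|\Pi e_k\|^2\Big)^{1/2}\lesssim K^{-u}D_u(2K).$$
Test $R_T(a)$ against the unit vector $K^{-1/2}\sum_{K<k\le2K}e^{ika}e_k$. The average over $a$ is $K^{-1/2}\sum_{K<k\le2K}(\beta_k-\mu_k(W_T)_{kk})$. With (5), we obtain
$$\mathrm{err}_T\ge cK^{-s}-CK^{-q}\log^\nu K\sum_{t<T}\mathbb E\eta_t. \tag{9}$$
Suppose that $\mathrm{err}_T\le\sqrt\varepsilon$ with a constant step. Lemma 5 gives $\eta\lesssim\sqrt\varepsilon$. Choose $K\asymp\varepsilon^{-1/(p-1)}$ with $cK^{-s}\ge2\sqrt\varepsilon$. Then (9) yields $T\gtrsim K^q\log^{-\nu}K$.

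*Part (ii).* We adapt the classical distance argument for subgradient methods. Let $W^K$ be diagonal, with entries $\beta_k/\mu_k$ for $|k|\le K$ and zero otherwise. Put $X_t=W^K-W_t$. Since $p<q+1$, we have $\|X_0\|_F^2\lesssim K^{q-2s}$.

Write $U=X_t\Phi+Z$, where $Z$ contains the target frequencies above $K$. With $+$ denoting the pseudoinverse,
$$\langle X_t,O_t\rangle=\langle U\Phi^+,O_t\rangle-\langle Z\Phi^+,O_t\rangle .$$
Let $G=U\Phi^*$ and $|G|=(G^*G)^{1/2}$. The first term equals
$$\operatorname{tr}\big(|G|(\Phi\Phi^*)^+\big)\ge\frac{\operatorname{tr}|G|}{\|Q\|}\gtrsim\lambda_{\min}(Q)^{1/2}\|R_t(a_1)\|.$$
The law of $Q$ given $a_1$ does not depend on $a_1$, so the mean of this term is at least $c\,\mathrm{err}_t$.

The second term is at most $\sqrt B\|ZQ^{-1/2}\|_F$ in absolute value. By Lemma 7, the frequencies $K'<|k|\le2K'$ contribute $O(K'^{-s}D_u(2K'))$ to this norm. Summing over dyadic $K'\ge K$ and using (5) bounds its mean by $CK^{-s}\log^\nu K$. Therefore
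$$\mathbb E\|X_{t+1}\|_F^2\le\mathbb E\|X_t\|_F^2-2\eta\big(c\,\mathrm{err}_t-CK^{-s}\log^\nu K\big)+\eta^2B .$$
Take $\eta=K^{-s}$ and sum over $t<K^q$. Some such $t$ satisfies $\mathrm{err}_t\lesssim K^{-s}\log^\nu K$. Solving for $K$ proves the claim.

*Part (iii).* Suppose that $\mathrm{err}_T\lesssim T^{-\vartheta}$ with $\vartheta>s/q$. Since $s<q$, we may assume $\vartheta<1$. Lemma 5 gives $\sum_{t<T}\mathbb E\eta_t\lesssim T^{1-\vartheta}$. In (9), take $K$ to be a small multiple of $T^{\vartheta/s}$. Then $T^{\vartheta q/s}\lesssim T\log^\nu T$, which is a contradiction. □

### D Proof of Theorem 4

Put
$$b_\ell=V^{-s\ell},\qquad d_\ell=V^{-u\ell},\qquad\kappa_\ell=d_\ell V^{1-2\ell}.$$
Assume $u\ge s+3$. Implicit constants and the constants $c,C$ are absolute in this appendix, except in D.2 and in the final count of steps.

For a word $v$ of length $\ell$, let $R_v=b_\ell y_v-d_\ell Wy_v$. Then $R(a)=\sum_\ell R_{a|\ell}$, and the $R_v$ sum to zero over siblings. One step subtracts $\eta d_\ell Oy_v$ from $R_v$.

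#### D.1 One step with two examples

Let the inputs $a,a'$ first differ at position $j$. This has probability $(V-1)V^{-j}$, and $j$ is independent of each input separately. Let $c_{\ell j}=\langle y_{a|\ell},y_{a'|\ell}\rangle$. It equals $1$ for $\ell<j$, $-1/(V-1)$ for $\ell=j$, and $0$ for $\ell>j$.

For a function $f$, write $f_\pm=(f(a)\pm f(a'))/\sqrt2$. The matrix in (1) is $R_+\phi_+^\top+R_-\phi_-^\top$. Moreover, $\phi_+\perp\phi_-$, with $\|\phi_+\|\asymp d_1$ and $\|\phi_-\|\asymp d_j$.

Let $\hat\Phi$ have columns $\phi_\pm/\|\phi_\pm\|$. Since $\phi_-$ has no component at levels less than $j$,
$$\|\hat\Phi^\top y_v\|\lesssim d_\ell\big(|\langle y_{a|\ell},y_v\rangle|+|\langle y_{a'|\ell},y_v\rangle|\big)\Big(\frac1{d_1}+\frac{\mathbf 1_{j\le\ell}}{d_j}\Big).$$
Each absolute inner product has mean $2V^{-\ell}$. Summing a geometric series over $j$ gives
$$d_\ell\,\mathbb E\|Oy_v\|\le d_\ell\,\mathbb E\|\hat\Phi^\top y_v\|\lesssim\kappa_\ell. \tag{10}$$

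We compare $R$ with a symmetric residual $\bar R(a)=\sum_\ell r_\ell y_{a|\ell}$, where $r_\ell>0$. Define
$$S_j=\Big(\sum_{\ell\ge j}r_\ell^2\Big)^{1/2},\qquad x_\ell=\max_{|v|=\ell}\|R_v-r_\ell y_v\|,\qquad z=\sup_j\frac1{S_j}\sum_{\ell\ge j}x_\ell .$$
Then $\bar R_+\perp\bar R_-$, with $\|\bar R_+\|\asymp S_1$ and $\|\bar R_-\|\asymp S_j$. These norms, and those of $\phi_\pm$, depend on the batch only through $j$. Set
$$\rho_\ell=\frac{d_\ell^2V^{1-\ell}}{V-1}\;\mathbb E\sum_\pm\frac{1\pm c_{\ell j}}{\|\bar R_\pm\|\|\phi_\pm\|}\asymp\frac{\kappa_\ell}{S_\ell}. \tag{11}$$
The estimate holds because the term with $j=\ell$ and the minus sign dominates a geometric series.

**Lemma 9 (Drift).** *If $z$ is less than a small absolute constant, then $d_\ell\,\mathbb E[Oy_v\mid W]=\rho_\ell R_v+f_v$, where*
$$\|f_v\|\lesssim\kappa_\ell\,z\,\min\Big\{1,\ z+\sum_i\frac{r_i}{S_i}V^{-(i-\ell)_+/2}\Big\}.$$

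*Proof.* We separate a linear term and bound the rest by averaging. Let $\hat R$ have columns $R_\pm/\|\bar R_\pm\|$. Then $L=(\hat R^\top\hat R)^{1/2}=I+O(z)$. The matrix in (1) is $\hat R\operatorname{diag}(h_1,h_2)\hat\Phi^\top$ for some $h_1,h_2>0$.

The polar factor of $L\operatorname{diag}(h_1,h_2)$ is the rotation by the angle
$$\arctan\frac{L_{12}(h_1-h_2)}{L_{11}h_1+L_{22}h_2}=O(z).$$
Consequently $O=\hat R(I+\mathcal E)\hat\Phi^\top$ with $\|\mathcal E\|\lesssim z$, uniformly in $h_1$ and $h_2$.

The simplex relations give
$$\mathbb E[y_{a|\ell}\mid a',j]=c_{\ell j}y_{a'|\ell},\qquad \mathbb E\big[R(a)\langle y_{a|\ell},y_v\rangle\big]=\frac{V^{1-\ell}}{V-1}R_v .$$
It follows that $d_\ell\,\mathbb E[\hat R\hat\Phi^\top y_v]=\rho_\ell R_v$. For a unit vector $e$, the remainder satisfies
$$|\langle f_v,e\rangle|\lesssim z\,d_\ell\,\mathbb E\big[\|\hat R^\top e\|\,\|\hat\Phi^\top y_v\|\big].$$
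We have $\|\hat R^\top e\|\lesssim1$. Since $R_-$ involves only levels $i\ge j$, we also have
$$\|\hat R^\top e\|\lesssim z+\sum_i\frac{r_i}{S_i}\big(|\langle y_{a|i},e\rangle|+|\langle y_{a'|i},e\rangle|\big).$$

Condition on $(j,a|\ell,a'|\ell)$, which determines $\hat\Phi^\top y_v$. Each input is still uniform beyond position $\ell$. Since $\sum_{|w|=i}\langle y_w,e\rangle^2\le2$, each absolute inner product above has conditional mean at most $\sqrt2\,V^{-(i-\ell)_+/2}$. Now apply (10). □

#### D.2 Tails and lower bounds

At $W=0$, take $r_\ell=b_\ell$, so that $z=0$. For $B=2$, Lemma 9 gives $H\phi(a)=\sum_\ell\rho_\ell b_\ell y_{a|\ell}$, and $\rho_\ell b_\ell\asymp\kappa_\ell$. Level $\ell$ thus contributes $\asymp V^\ell$ eigenvalues of order $\kappa_\ell^2V^{-\ell}\asymp V^{-(q+4)\ell}$. Hence $\alpha(2)=q+4$. For $B=1$, $H$ is a multiple of $\mathbb E\,Y\phi^\top$, which gives $\alpha(1)=p+2q$. This proves (i).

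The average of $\langle R(a),y_{a|\ell}\rangle$ over $a$ equals the average of $\langle R_v,y_v\rangle$ over $|v|=\ell$. For $B=2$, (10) therefore gives
$$\mathrm{err}_T\ge b_\ell-C\eta T\kappa_\ell .$$
Suppose that $\mathrm{err}_T\le\sqrt\varepsilon$, and take the largest $\ell$ with $b_\ell\ge2\sqrt\varepsilon$. Lemma 5 yields $T\gtrsim1/\kappa_\ell\asymp\varepsilon^{-(q+3)/(2(p-1))}$.

For $B=1$, we have $d_\ell\,\mathbb E\|Oy_v\|=2d_\ell^2V^{-\ell}/\|\phi\|\asymp V^{-q\ell}$. The same argument proves (ii).

#### D.3 The upper bound

We show that the run tracks a deterministic symmetric trajectory. Fix a large integer $n_*$, and set $\eta=b_{n_*}n_*^{-8}$ and $\sigma=n_*^{-3}$. Index the iterates by the time $t\in\eta\mathbb N$, and let integrals denote left Riemann sums.

Put $\Theta_\ell=b_\ell/\kappa_\ell$ and $\Gamma=\Theta_{\ell+1}/\Theta_\ell=V^{u+2-s}$. We choose a constant $A$ large depending on $(V,s)$, and then take $q$ so that $\Gamma$ is large depending on $(V,s,A)$. The run stops at time $2A\Theta_{n_*}$.

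**The reference trajectory.** Let $r_\ell(0)=b_\ell$ and $r_\ell(t+\eta)=(1-\eta\rho_\ell(t))r_\ell(t)$, with $\rho_\ell$ given by (11). As long as $\eta\rho_\ell<1$, we have $S_\ell\le2b_\ell$ and
$$b_\ell(1-Ct/\Theta_\ell)\le r_\ell(t)\le b_\ell e^{-ct/\Theta_\ell}. \tag{12}$$
Thus $r_\ell\ge b_\ell/2$ for all $\ell>n_*$, which gives $\eta\rho_\ell\lesssim V^sn_*^{-8}$ for every $\ell$. By induction, (12) holds throughout the run.

Stage $n$ is the interval $(2A\Theta_{n-1},2A\Theta_n]$, with stage 1 starting at zero. For $t$ in stage $n\ge2$, its *window* is $[t-\delta,t]$, where $\delta$ is $A\Theta_{n-1}$ rounded down to a multiple of $\eta$. The following facts hold on the window, and (a) also holds in stage 1.

(a) For $\ell>n$, we have $r_\ell\ge b_\ell/2$, since $\Gamma\gg A$. Hence $S_j\ge b_{j+1}/2$ for $j\ge n$.

(b) For $\ell<n$, we have $r_\ell\le b_\ell\exp(-cA\Gamma^{n-1-\ell})\le V^{-(n-\ell)}S_n$, since $A$ is large. Hence $S_1\le2S_n$, and the sum in Lemma 9 is $O(V^{-(n-\ell)/2})$.

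(c) $S_n$ changes by $O(\kappa_n\delta)=O(Ab_n/\Gamma)$. By (a), it changes by a factor of at most two.

**The noise.** By Lemma 9, the deviation $R_v-r_\ell y_v$ is multiplied at each step by the deterministic factor $1-\eta\rho_\ell$. It also receives the forcing $-\eta f_v$ and a martingale increment of norm at most $2\eta d_\ell$. For $t$ in stage $n$, we unroll this recursion over the window if $\ell<n$, and from time zero if $\ell\ge n$.

In both cases $\rho_\ell\gtrsim\kappa_\ell/b_{\ell\vee n}$ on the interval used. The squared bounds on the weighted martingale increments therefore sum to at most
$$C\eta\,d_\ell^2\,b_{\ell\vee n}/\kappa_\ell\le C\eta V^{-\ell}b_\ell b_{\ell\vee n},$$
where we used $u\ge s+3$.

A Hilbert-space martingale that starts at zero, with increments bounded by constants $h_i$, exceeds norm $x$ with probability at most $2\exp(-x^2/(2\sum h_i^2))$ (Pinelis, 1994, Theorem 3.5). So the noise term exceeds $\sigma b_{\ell\vee n}$ with probability at most $2\exp(-cV^\ell n_*^2)$. There are $V^\ell$ words of length $\ell$ and $e^{O(n_*)}$ steps. For large $n_*$, all noise terms are thus at most $\sigma b_{\ell\vee n}$, outside an event of probability $e^{-cn_*^2}$. We work outside this event.

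**A scalar inequality.** Let $t$ be in stage $n$. Suppose that $n_*z$ is less than a small absolute constant at all earlier times. Let $\bar z$ be the maximum of $z$ on $[t-\delta,t)$, with $\bar z=0$ in stage 1.

For $\ell<n$, Lemma 9, (11) and (b) give
$$\|f_v\|/\rho_\ell\lesssim\bar zS_n\big(\bar z+V^{-(n-\ell)/2}\big).$$
In the unrolled recursion, these terms carry weights of sum at most one. The initial deviation is damped by $e^{-cA}$. Summing over $\ell<n$ and using (c),
$$\sum_{\ell<n}x_\ell(t)\le C\big(e^{-cA}+n\bar z+V^{-1/2}\big)\bar zS_n(t)+n\sigma b_n\le\tfrac12\bar zS_n(t)+n\sigma b_n .$$
The last step fixes the absolute constant $V_0$.

For $\ell\ge n$, use $\|f_v\|\lesssim\kappa_\ell z$. With $I(t)=\Theta_n^{-1}\int_0^tz$, this gives $x_\ell(t)\le b_\ell(CI(t)+\sigma)$. Combining the two bounds with (a),
$$z(t)\le\tfrac12\bar z+C_1\big(I(t)+n_*\sigma\big),\qquad C_1=C_1(V,s). \tag{13}$$

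**Closing the induction.** Let $z_*=8C_1e^{4C_1A}n_*\sigma$. Since $n_*z_*\to0$, inequality (13) applies as long as $z\le z_*$. Assume that $z\le z_*$ up to the start $t_0$ of stage $n$. Since $I$ is nondecreasing, iterating (13) gives
$$z(t)\le2^{-\lceil(t-t_0)/\delta\rceil}z_*+2C_1\big(I(t)+n_*\sigma\big). \tag{14}$$
The first term is absent in stage 1.

The times before the stage, together with the first term of (14), contribute at most $4Az_*/\Gamma$ to $I(t)$. The stage has length at most $2A\Theta_n$, so Grönwall's inequality yields
$$I(t)+n_*\sigma\le e^{4C_1A}\big(4Az_*/\Gamma+n_*\sigma\big).$$
If $\Gamma\ge32AC_1e^{4C_1A}$, substituting into (14) gives
$$z(t)\le z_*/2+z_*/4+z_*/4=z_* .$$
By induction on time, $z\le z_*$ throughout the run.

At the final time, $\sup_a\|R(a)\|\le(1+z)S_1\le8b_{n_*}$. On the excluded event, the residual is at most $e^{O(n_*)}$, because each update has operator norm $\eta$. That event has probability $e^{-cn_*^2}$, so $\mathbb E\|R(a)\|^2\le65\,b_{n_*}^2$ for large $n_*$.

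Choose the least $n_*$ with $65\,b_{n_*}^2\le\varepsilon$. The number of steps is at most
$$\frac{2A\Theta_{n_*}}\eta=\frac{2An_*^8}{\kappa_{n_*}}\asymp\varepsilon^{-\frac{q+3}{2(p-1)}}\log^8(1/\varepsilon).$$
This proves the upper bound in (iii) and completes the proof of Theorem 4. □
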